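\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cH}{\mathcal H}
\newcommand{\cF}{\mathcal F}
\newcommand{\cK}{\mathcal K}
\newcommand{\e}{\varepsilon}
\newcommand{\dotp}[2]{\langle #1,\,#2\rangle}
\DeclareMathOperator{\argmin}{argmin}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\env}{env}
\DeclareMathOperator{\conv}{conv}

\title{Which minimizers can convergent gradient methods select?\\
Minimum norm rigidity and a characterization\\ under finite precision}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
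In a separable Hilbert space, we ask which minimizer can be imposed as the strong limit of a gradient method that must work for every smooth convex objective having a minimizer.
We first consider an arbitrary locally Lipschitz differential system driven by the value and the gradient at one moving point. Suppose that this point always converges to a minimizer which does not depend on the Cauchy data and commutes with linear isometries. We prove that, in dimension at least two, it is the minimum norm minimizer.
We then consider deterministic methods that read values and gradients with arbitrarily fine but finite precision, and select among the solutions in a given bounded closed convex set. A selection criterion can be attained if and only if it admits a choice that is continuous along decreasing sequences of convex sets. Every such criterion is attained with the rate $o(1/k^2)$ for the values, counted in gradient evaluations, by combining time scaling, averaging and Tikhonov regularization.
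As a consequence, minimization of an equivalent norm over the solutions is attainable exactly when the norm is strictly convex and has the Kadec--Klee property. The analytic center of the solution set in a polytope of dimension at least two is not attainable. From dimension three on, randomization and exact gradients do not make it attainable.
\end{abstract}

\section{Introduction}

In all that follows, $\cH$ is a real separable Hilbert space. The projection onto a closed convex set $K$ is $P_K$, and the distance to $K$ is $d_K$. Convergence means strong convergence unless stated otherwise. We study the problem $\min_{\cH}f$ for $f$ in the class $\cF$ defined by
\[
(\mathcal A)\quad
\begin{cases}
(1)\ \ f:\cH\to\R \text{ is convex and differentiable, and $\nabla f$ is $1$-Lipschitz};\\[1mm]
(2)\ \ \argmin f\neq\emptyset. \text{ Its point of least norm is written } x^*.
\end{cases}
\]
Any known Lipschitz constant reduces to $1$ by scaling. Our starting point is the system
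\begin{equation}\label{eq:ACR}
\ddot x(t)+\frac{\alpha+2\delta}{t}\dot x(t)+\nabla f\Big(x(t)+\frac{t}{\alpha-1}\dot x(t)\Big)+\frac{2\delta(\alpha-1)}{t^2}\,x(t)=0
\end{equation}
of Attouch, Chbani and Riahi \cite{ACR}. For $\alpha>3$ and $\delta>1$ they obtain $f(x(t))-\min f=\mathcal O(1/t^2)$, $\|\nabla f(x(t))\|=\mathcal O(1/t)$ and $x(t)\to x^*$, whatever the initial state. They regard $x^*$ as one instance of a general hierarchical principle, and suggest treating other instances, such as the analytic center selected by the logarithmic barrier. We determine how far this program can go for general convex objectives, and why $x^*$ has a special place in it.

This requires models that do not prejudge the form of the method. A \emph{dynamic} is a system
\begin{equation}\label{eq:dyn}
\dot Z(t)=V\big(t,Z(t),f(y(t)),\nabla f(y(t))\big),\qquad y(t)=Y(t,Z(t))\in\cH,\qquad t\ge t_0,
\end{equation}
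where $Z$ lives in an open subset of a Banach space, and $V,Y$ are locally Lipschitz and do not depend on $f$. The order of the system is arbitrary, and its coefficients may be in closed loop. For \eqref{eq:ACR}, take $Z=(x,\dot x)$ and $y=x+\frac t{\alpha-1}\dot x$.

A \emph{method} produces at step $k=0,1,\dots$ an iterate $x_k\in\cH$, a query point $y_k\in\cH$ and a tolerance $\rho_k>0$, as arbitrary functions of the previous answers. The answer at step $k$ is any pair $(\phi_k,\xi_k)$ such that
\begin{equation}\label{eq:oracle}
|\phi_k-f(y_k)|+\|\xi_k-\nabla f(y_k)\|<\rho_k .
\end{equation}
Such answers are called \emph{admissible}, and the resulting sequence is a \emph{run} on $f$. The tolerances may decrease as fast as the method wishes. The method is \emph{local} if $y_k-x_k\to0$ in all runs on the objectives under consideration.

Finally, fix a nonempty bounded closed convex set $D$, for instance a large ball or a polytope. Let $\cK$ be the family of its nonempty closed convex subsets, and put
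\[
S_f=D\cap\argmin f,\qquad \cF_D=\{f\in\cF:\ S_f\ne\emptyset\}.
\]
A \emph{criterion} assigns to each $K\in\cK$ a set $\Sigma(K)\subset K$ of acceptable points. A method \emph{attains} $\Sigma$ if, in every run on every $f\in\cF_D$, the iterates converge to a point of $\Sigma(S_f)$. A \emph{rule} is a single-valued criterion $s(K)\in K$. We write $K_n\downarrow K$ for a decreasing sequence with intersection $K$. A rule is
\begin{itemize}
\item \emph{continuous from above} if $K_n\downarrow K$ implies $s(K_n)\to s(K)$;
\item \emph{consistent} if $s(K)\in K'\subset K$ implies $s(K')=s(K)$.
\end{itemize}

\subsection{Presentation of the results}

\subsubsection{The minimum norm solution}
Suppose that for every $f\in\cF$ the point $y(t)$ of a dynamic converges to a minimizer that does not depend on the Cauchy data. In Theorem \ref{thm:rigid} we prove the following.
\begin{itemize}
\item The limit depends on $f$ only through $\argmin f$ and $\min f$, and it is given by a consistent rule.
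\item If $\dim\cH\ge2$ and the limit commutes with linear isometries, it is equal to $x^*$.
\end{itemize}
No Tikhonov term is assumed to be present in \eqref{eq:dyn}. The same conclusions hold for convergent local methods whose limit does not depend on the errors in \eqref{eq:oracle}.

\subsubsection{General criteria}
Theorem \ref{thm:main} describes all that methods can attain on $\cF_D$ under the finite precision \eqref{eq:oracle}.
\begin{itemize}
\item A criterion is attainable if and only if it contains a rule that is continuous from above.
\item A rule is attainable by a local method if and only if it is continuous from above and consistent.
\item In both cases it is attained with $f(x_k)-\min f=o(1/k^2)$ and $\|\nabla f(x_k)\|=o(1/k)$, by an explicit discrete counterpart of \eqref{eq:ACR} in which the center of the Tikhonov term moves.
\end{itemize}

\subsubsection{Viscosity functions and the analytic center}
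For a continuous convex function $g$, the hierarchical criterion is $\Sigma_g(K)=\argmin_Kg$. Theorem \ref{thm:visc} gives a necessary and sufficient condition on $g$ for $\Sigma_g$ to be attainable. It also shows that, whenever some method succeeds, the viscosity curve itself converges. For an equivalent norm, with $0$ interior to $D$, the condition is strict convexity together with the Kadec--Klee property. This excludes the $\ell^1$ and $\ell^\infty$ norms on $\R^n$, $n\ge2$.

The analytic center is not attainable on any polytope of dimension at least two, although a solution with the same active constraints is attainable (Theorem \ref{thm:center}). In dimension at least three, the negative results for the analytic center and for norms that are not strictly convex also hold for randomized methods with exact answers (Theorem \ref{thm:exact}).

\subsubsection{Comments}
We count evaluations of $\nabla f$. Our algorithm also evaluates the rule on intersections of $D$ with finitely many half-spaces, and we make no claim on the cost of this operation. The negative results concern methods that must succeed on the whole class $\cF_D$. They do not contradict convergence theorems for linear programs, or theorems that assume a growth condition on $f$.

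\subsection{Historical perspective}

The selection properties of viscosity curves were developed by Attouch \cite{Att}, and coupled with the steepest descent by Attouch and Cominetti \cite{ACom}. Cominetti, Peypouquet and Sorin \cite{CPS} proved convergence to $x^*$ for nonintegrable vanishing Tikhonov coefficients. System \eqref{eq:ACR} is derived from that flow by the time scaling and averaging of Attouch, Bo\c t and Nguyen \cite{ABN}. Recent work studies strong convergence of inertial algorithms with Tikhonov terms \cite{Shehu,Ball}, and shows that it can fail without them \cite{Weak}. For second criteria that are merely convex, convergence of trajectories is known under conditions that tie the parameters to the geometry of $f$; see \cite{ACz,Cab}.

These results analyze given methods, and so do the classical counterexamples, such as the ill-behaved central paths of \cite{GGK,BP}. The obstructions valid for whole classes of algorithms that are closest to ours concern guaranteed accuracy after finitely many steps; see Neumann \cite{Neu}, Bastounis, Hansen and Vla\v ci\'c \cite{BHV}, and Zhang, Chen, Xu and Zhang \cite{ZCXZ}. Obstructions of that kind already affect $x^*$. Here only convergence in the limit is required, which separates $x^*$ from the analytic center.

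Several of our tools are borrowed. Lemma \ref{lem:lock} adapts the locking sequences of Blum and Blum \cite{BB}, from Gold's theory of learning in the limit \cite{Gold}. Describing a convex solution set by a list of half-spaces is familiar in computable analysis \cite{Neu}, and resisting oracles go back to \cite{NY}. Consistency is Nash's independence of irrelevant alternatives \cite{Nash}, and the last step of Theorem \ref{thm:rigid} follows his idea of enlarging a set to a symmetric one. The cuts of Section \ref{sec:cuts} are outer approximations in the tradition of \cite{Hau,Com,BS}. The accelerated iteration is the variant of Nesterov's method \cite{Nes} due to Auslender and Teboulle \cite{AT}, with an added anchor. The norms that appear in Theorem \ref{thm:visc} are those studied by Fan and Glicksberg \cite{FG}.

\section{Rigidity of the minimum norm solution}

The set $D$ plays no role in this section. We assume that we are in one of two situations.
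\begin{itemize}
\item[(D)] A dynamic \eqref{eq:dyn} is given. For every $f\in\cF$ there is $\sigma(f)\in\argmin f$ such that, for every initial time $t_1\ge t_0$ and every initial state, the solution is global and $y(t)\to\sigma(f)$.
\item[(M)] A method is given. For every $f\in\cF$ there is $\sigma(f)\in\argmin f$ such that $y_k\to\sigma(f)$ in every run on $f$.
\end{itemize}
System \eqref{eq:ACR} satisfies (D), because its point $y(t)$ is a time rescaling of the flow studied in \cite{CPS}. An example of (M) is given in Remark \ref{rem:noD}.

\subsection{Classical facts on envelopes}

For a proper lower semicontinuous convex function $\varphi$, let $\env\varphi(x)=\min_z\{\varphi(z)+\frac12\|x-z\|^2\}$. This function is convex and has the same infimum and minimizers as $\varphi$. Its gradient $I-\prox_\varphi$ is $1$-Lipschitz. Conversely, every convex function with $1$-Lipschitz gradient is such an envelope. See \cite[Section 12.4 and Theorem 18.15]{BC}.

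\begin{lemma}\label{lem:env}
$(i)$ Let $\Psi,\Psi'$ be convex and $1$-Lipschitz, with $|\Psi-\Psi'|\le\kappa$ on the closed unit ball centered at $y$. Then $|\env\Psi(y)-\env\Psi'(y)|\le\kappa$ and $\|\nabla\env\Psi(y)-\nabla\env\Psi'(y)\|^2\le2\kappa$.

$(ii)$ Let $\varphi\ge0$ be lower semicontinuous and convex, with zero set $K\ne\emptyset$. For $\e>0$ put $\psi(x)=\inf_z\{\varphi(z)+\e\|x-z\|\}$. Then $\psi$ is convex and $\e$-Lipschitz, and $0\le\psi\le\e d_K$. If $\Gamma\ge0$ is convex, continuous and zero on $\{d_K\le r\}$, then
\[
\env(\Gamma+\psi)=\env\varphi\quad\text{on }\{d_K\le\min(r,\e)\}.
\]
\end{lemma}

\begin{proof}
$(i)$ The two proximal points $z,z'$ of $y$ lie in the ball, which gives the first estimate. Adding the strong convexity inequalities at $z$ and $z'$ gives
$\|z-z'\|^2\le(\Psi-\Psi')(z')-(\Psi-\Psi')(z)\le2\kappa$.

$(ii)$ The properties of $\psi$ follow from its definition. The map $\prox_\psi$ is nonexpansive and fixes $K$, so it does not increase $d_K$. Hence $\Gamma(\prox_\psi x)=0$ if $d_K(x)\le r$, and then $\env(\Gamma+\psi)(x)=\env\psi(x)$. Infimal convolutions commute, so $\env\psi(x)=\inf_z\{\env\varphi(z)+\e\|x-z\|\}$. By convexity this equals $\env\varphi(x)$ whenever $\|\nabla\env\varphi(x)\|\le\e$, and in particular when $d_K(x)\le\e$.
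\end{proof}

\subsection{Preparatory results}

\begin{lemma}\label{lem:germ}
Assume {\rm(D)} or {\rm(M)}. Let $f,f'\in\cF$ and $f_\lambda=(1-\lambda)f+\lambda f'$ for $\lambda\in[0,1]$.

$(i)$ If $f'=f$ near $\sigma(f)$, then $\sigma(f_\lambda)=\sigma(f)$ for all sufficiently small $\lambda$.

$(ii)$ If $f'=f$ on an open set $O\supset\argmin f$, then $\sigma(f')=\sigma(f)$.
\end{lemma}

\begin{proof}
$(i)$ We have $f_\lambda\in\cF$, since $\sigma(f)$ minimizes it. In case (D), a tail of any trajectory for $f$ is also a trajectory for $f_\lambda$. In case (M), consider the run on $f$ with exact answers. Only finitely many queries fall outside the neighborhood where $f'=f$. For small $\lambda$ the same answers are therefore admissible for $f_\lambda$.

$(ii)$ Since $f_\lambda=f$ on $O$, we have $O\cap\argmin f_\lambda=\argmin f$. Thus $\argmin f$ is open and closed in the convex set $\argmin f_\lambda$, and the two sets are equal. So $\sigma(f_\lambda)\in O$. Applying $(i)$ to the pairs $(f_\lambda,f)$ and $(f_\lambda,f')$ shows that $\lambda\mapsto\sigma(f_\lambda)$ is locally constant on $[0,1]$, hence constant.
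\end{proof}

The next proof builds one objective that imitates different objectives at smaller and smaller scales.

\begin{lemma}\label{lem:osc}
Assume {\rm(D)} or {\rm(M)}. Let $K\ne\emptyset$ be closed and convex. Let $f_n\in\cF$ have a common minimal value $m$, and suppose that $K\subset\argmin f_n\subset\{d_K\le r_n\}$ with $r_n\to0$. Then $\sigma(f_n)$ converges.
\end{lemma}

\begin{proof}
Suppose that the sequence is not Cauchy. Then there is $\beta>0$ such that, for every $n$, we have $\|\sigma(f_n)-\sigma(f_{n'})\|>3\beta$ for arbitrarily large $n'$. Write $f_n=m+\env\varphi_n$. We construct indices $n_j$, numbers $\e_j,\kappa_j>0$, and the functions
\[
\psi_j=\inf_z\{\varphi_{n_j}(z)+\e_j\|\cdot-z\|\},\qquad
\Psi_j=\Gamma_{j-1}+\psi_j,\qquad
\Gamma_j=\Gamma_{j-1}+(\psi_j-\kappa_j)_+ .
\]
We start from $n_1=1$, $\e_1=\frac12$ and $\Gamma_0=0$. In case (D) we fix the Cauchy data once and for all. Note that $0\le\psi_j\le\e_jd_K$.

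At the start of stage $j$, the function $\Gamma_{j-1}$ vanishes on $\{d_K\le r\}$ for some $r>r_{n_j}$. By Lemma \ref{lem:env}$(ii)$, the objective $m+\env\Psi_j$ agrees with $f_{n_j}$ near $\argmin f_{n_j}$. By Lemma \ref{lem:germ}$(ii)$, its limit is $\sigma(f_{n_j})$.

In case (D), mark a time $t\ge j$ at which $\|y(t)-\sigma(f_{n_j})\|<\beta$ for this objective. In case (M), the finite run built during the previous stages is admissible for this objective, by the choices made below. Prolong it with exact answers, by at least one step, until $\|y_k-\sigma(f_{n_j})\|<\beta$, and mark this step.

Now consider the convex $1$-Lipschitz functions $\Psi\ge0$ that vanish on $K$ and satisfy
\begin{equation}\label{eq:close}
|\Psi-\Psi_j|\le\kappa_j+2\e_{j+1}d_K .
\end{equation}
By Lemma \ref{lem:env}$(i)$, the value and the gradient of $\env\Psi$ approach those of $\env\Psi_j$ uniformly on bounded sets as $\kappa_j,\e_{j+1}\to0$. So we can choose $\kappa_j$ and $\e_{j+1}\le\e_j/2$ such that the following holds for all these objectives $m+\env\Psi$. In case (D), the inequality at the marked time remains true, by Gronwall's lemma. In case (M), the finitely many answers given during stage $j$ remain admissible.

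The function $\Gamma_j$ vanishes on $\{d_K\le r\}$, where $r=\min_{i\le j}\kappa_i/\e_i$. We end the stage by choosing $n_{j+1}$ with $r_{n_{j+1}}<r$ and $\|\sigma(f_{n_{j+1}})-\sigma(f_{n_j})\|>3\beta$.

We have $|\Gamma_j-\Psi_j|\le\kappa_j$, $\sum_{i>j}\e_i\le2\e_{j+1}$ and $\sum_i\e_i\le1$. Hence every $\Psi_i$ with $i>j$, and also $\Gamma_\infty=\lim_i\Gamma_i$, is among the functions $\Psi$ allowed in \eqref{eq:close}. For the objective $m+\env\Gamma_\infty\in\cF$ we thus obtain a trajectory, or a run, whose positions at consecutive marks are more than $\beta$ apart. It does not converge, which is a contradiction.
\end{proof}

\subsection{The rigidity theorem}

\begin{theorem}\label{thm:rigid}
Assume {\rm(D)} or {\rm(M)}.
\begin{enumerate}
\item For each $m\in\R$ there is a consistent rule $s_m$, defined on all nonempty closed convex subsets of $\cH$, such that $\sigma(f)=s_{\min f}(\argmin f)$ for every $f\in\cF$.
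\item Suppose that $\dim\cH\ge2$, and that $\sigma(f\circ U^{-1})=U\sigma(f)$ for every $f\in\cF$ and every surjective linear isometry $U$. Then $\sigma(f)=x^*$ for every $f\in\cF$.
\end{enumerate}
\end{theorem}

\begin{proof}
1. Let $f,f'$ have the same minimizers and the same minimal value $m$. Lemma \ref{lem:osc}, applied to $f,f',f,f',\dots$, gives $\sigma(f)=\sigma(f')$. So $s=s_m$ is well defined, and $s(K)=\sigma(m+\frac12d_K^2)$.

Let $x=s(K)\in K'\subset K$, and put $K_n=\{z\in K:\ d_{K'}(z)\le1/n\}$. If $\|z-x\|<1/n$, then $P_Kz\in K_n$. Hence $d_{K_n}=d_K$ near $x$. Lemma \ref{lem:germ}$(i)$ gives, for small $\lambda>0$,
\[
x=\sigma\Big(m+\frac{1-\lambda}2d_K^2+\frac\lambda2d_{K_n}^2\Big)=s(K_n).
\]
By Lemma \ref{lem:osc}, the sequence $s(K_1),s(K'),s(K_2),s(K'),\dots$ converges. Therefore $s(K')=x$.

2. Now $s(UK)=Us(K)$. Taking $U=-I$ gives $s(\cH)=0$, so by consistency $s(K)=0$ whenever $0\in K$. Otherwise put $p=P_K0\ne0$ and $C=\{z:\dotp{z-p}{p}\ge0\}$, so that $K\subset C$. The symmetry about the line $\R p$ preserves $C$. Hence $s(C)=\lambda p$ with $\lambda\ge1$.

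Suppose that $\lambda>1$. Choose a rotation $U$ such that $Up\ne p$ and $\lambda\dotp{Up}{p}\ge\|p\|^2$. Then $s(C)=\lambda p$ and $s(UC)=\lambda Up$ both belong to $C\cap UC$. By consistency both equal $s(C\cap UC)$, which is impossible. So $s(C)=p\in K$, and consistency gives $s(K)=p$.
\end{proof}

\section{Attainable criteria: necessary conditions}

We return to the bounded set $D$. The limit may now depend on the whole of $f$ and on the errors, provided that it is acceptable. We show that a continuous rule can still be extracted from the method.

For sets in $\cK$, write $K_n\rightsquigarrow K$ if $K\subset K_n$ for all $n$ and $\sup_{K_n}\dotp u\cdot\to\sup_K\dotp u\cdot$ for every $u\in\cH$. By weak compactness, $K_n\downarrow K$ implies $K_n\rightsquigarrow K$.

\subsection{A family of test functions}

Let $\Lambda=\{\ell^1,\ell^2,\dots\}$ be a countable set of affine functions $\dotp u\cdot+b$ whose coefficients form a dense subset of $\{\|u\|+|b|\le1\}$. Its elements are called \emph{letters}, finite sequences of letters are \emph{words}, and infinite sequences are \emph{texts}. For $K\in\cK$ put
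\[
\Lambda_K=\{\ell\in\Lambda:\ \textstyle\sup_K\ell<0\}.
\]
This set is nonempty. Since $K$ is bounded, strict separation and density show that every $x\notin K$ satisfies $\ell(x)>0$ for some $\ell\in\Lambda_K$. Moreover, if $K_n\rightsquigarrow K$, then
\begin{equation}\label{eq:letters}
\Lambda_{K_n}\subset\Lambda_K,\quad\text{and each $\ell\in\Lambda_K$ belongs to $\Lambda_{K_n}$ for all large $n$.}
\end{equation}
We give $\Lambda_K^\N$ the product of the discrete topologies, which is completely metrizable. We write $[w]_K$ for the set of its texts that begin with the word $w$. A text of $\Lambda_K^\N$ is \emph{complete for $K$} if every letter of $\Lambda_K$ occurs in it.

Fix a convex $\mathcal C^\infty$ function $\chi\ge0$ on $\R$, with zero set $]-\infty,0]$, such that $\chi'\le1$ and $\chi''\le\frac12$. To a text $\tau=(\ell_1,\ell_2,\dots)$ we associate
\[
f_\tau=\sum_{j\ge1}2^{-j}\,\chi\circ\ell_j .
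\]
This function is convex, and its gradient is $\frac12$-Lipschitz. If $\tau\in\Lambda_K^\N$, then $f_\tau$ vanishes on $K$, so $f_\tau\in\cF_D$. If $\tau$ is complete for $K$, then $\argmin f_\tau=K$. Truncating the series after $J$ terms changes the value at $y$ by at most $2^{-J}(1+\|y\|)$, and the gradient by at most $2^{-J}$.

\subsection{Extraction of a continuous rule}

\begin{lemma}\label{lem:lock}
Let $X_k:\bigcup_{K\in\cK}\Lambda_K^\N\to\cH$, $k\ge0$, be continuous on each $\Lambda_K^\N$. Suppose that $X_k(\tau)$ converges whenever $\tau$ is complete for some $K\in\cK$. Then one can choose a complete text $\tau_K$ for each $K$ in such a way that $s(K)=\lim_kX_k(\tau_K)$ satisfies
\begin{equation}\label{eq:outer}
K_n\rightsquigarrow K\quad\Longrightarrow\quad s(K_n)\to s(K).
\end{equation}
\end{lemma}

\begin{proof}
Call a word $w$, of length $|w|$, \emph{$m$-locking for $K$} if the following hold:
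\begin{itemize}
\item[(a)] its letters belong to $\Lambda_K$, and they include all of $\Lambda_K\cap\{\ell^1,\dots,\ell^m\}$;
\item[(b)] $\|X_k(\tau)-X_l(\tau')\|\le1/m$ for all $k,l\ge|w|$ and all $\tau,\tau'\in[w]_K$.
\end{itemize}

\emph{Step 1. Every word $w_0$ over $\Lambda_K$ has a proper $m$-locking extension.}
For $\ell\in\Lambda_K$, the texts of $[w_0]_K$ that omit $\ell$ form a closed set with empty interior. Every other text of $[w_0]_K$ is complete, so it belongs to one of the closed sets
\[
E_N=\{\tau\in[w_0]_K:\ \|X_k(\tau)-X_N(\tau)\|\le\tfrac1{4m}\ \text{ for all }k\ge N\}.
\]
By Baire's theorem, some $E_N$ contains a nonempty set $[w]_K$ with $w$ extending $w_0$. Lengthen $w$ so that the oscillation of $X_N$ on $[w]_K$ is at most $\frac1{2m}$, so that $|w|>\max(N,|w_0|)$, and so that (a) holds. Then (b) holds too.

\emph{Step 2. Let $K_n\rightsquigarrow K$, and fix $w$ and $m$. For all large $n$, the word $w$ is $m$-locking for $K_n$ if and only if it is $m$-locking for $K$.}
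Condition (a) involves finitely many letters. By \eqref{eq:letters}, for large $n$ it holds for $K_n$ exactly when it holds for $K$. Assume that it holds. If (b) holds for $K$, it holds for $K_n$, because $[w]_{K_n}\subset[w]_K$.

Suppose that (b) fails for $K$ at some $k,l,\tau,\tau'$. By continuity of $X_k$ and $X_l$, it fails on $[u]_K\times[u']_K$ for some prefixes $u,u'$ of $\tau,\tau'$ that extend $w$. For large $n$ these are words over $\Lambda_{K_n}$. Then $[u]_{K_n}$ and $[u']_{K_n}$ are nonempty subsets of $[u]_K$ and $[u']_K$, so (b) fails for $K_n$.

\emph{Step 3. Choice of the texts.}
Fix an enumeration of all words. Let $w_0(K)$ be the empty word. Let $w_m(K)$ be the first word in the enumeration that properly extends $w_{m-1}(K)$ and is $m$-locking for $K$. These words are the prefixes of a text $\tau_K$, which is complete by (a).

Let $K_n\rightsquigarrow K$. Only finitely many words precede $w_m(K)$ in the enumeration. So Step 2 and induction on $m$ give $w_m(K_n)=w_m(K)$ for all large $n$. For such $n$, both $\tau_{K_n}$ and $\tau_K$ belong to $[w_m(K)]_K$. By (b), $\|s(K_n)-s(K)\|\le1/m$.
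\end{proof}

\begin{proposition}\label{prop:nec}
Let $\Sigma$ be a criterion.

$(i)$ If a method attains $\Sigma$, there is a rule $s$ that satisfies \eqref{eq:outer} and $s(K)\in\Sigma(K)$ for all $K\in\cK$.

$(ii)$ If the method is local, then in addition
\begin{equation}\label{eq:hered}
s(K)\in\Sigma(K')\quad\text{whenever }K,K'\in\cK\text{ and }s(K)\in K'\subset K .
\end{equation}

$(iii)$ The conclusion of $(i)$ also holds if there are maps $\Phi_k:\cF_D\to\cH$, continuous for uniform convergence of values and gradients on bounded sets, such that $\Phi_k(f)$ converges to a point of $\Sigma(S_f)$ for every $f\in\cF_D$.
\end{proposition}

\begin{proof}
$(i)$ Run the method on $f_\tau$. Answer a query $y$ of tolerance $\rho$ with the series truncated at the least $J$ such that $2^{-J}(2+\|y\|)<\rho$. These answers are admissible. The $k$-th iterate $X_k(\tau)$ is determined once finitely many letters of $\tau$ have been read, so $X_k$ is locally constant. If $\tau$ is complete for $K$, then $X_k(\tau)$ converges to a point of $\Sigma(K)$. Lemma \ref{lem:lock} applies.

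$(ii)$ Consider this run for $\tau=\tau_K$. Its queries $y_k$ converge to $s(K)\in K'$. Let $\rho_k'>0$ be the difference between the two sides of \eqref{eq:oracle}. For $j\ge1$, let $\omega_j$ be half the squared distance to the closed convex set $\{d_{K'}\le1/j\}$. Both $\omega_j$ and $\nabla\omega_j$ vanish at all but finitely many $y_k$. So there is $c_j\in\,]0,2^{-j-1}]$ such that
\[
c_j\big(\omega_j(y_k)+\|\nabla\omega_j(y_k)\|\big)\le2^{-j-1}\rho_k'\quad\text{for all }k.
\]
The function $f_\tau+\sum_jc_j\omega_j$ belongs to $\cF_D$, and its set of minimizers is $K'$. The same answers are admissible for it. Hence the limit $s(K)$ of the run belongs to $\Sigma(K')$.

$(iii)$ Apply Lemma \ref{lem:lock} to $X_k(\tau)=\Phi_k(f_\tau)$.
\end{proof}

Part $(iii)$ covers any dynamic with fixed Cauchy data and global solutions, by taking $\Phi_k(f)=y(t_0+k)$.

\section{Passing from a selection rule to an accelerated method}

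\subsection{Construction of the anchors}\label{sec:cuts}

Let $s$ be a rule that is continuous from above. Let $R$ be the diameter of $D$, and put $\rho_k=2^{-k-2}/(k+2)$. Start from $C_0=D$. At step $k$, set $a_k=s(C_k)$, choose $q_k\in D$, obtain $\zeta_k$ with $\|\zeta_k-\nabla f(q_k)\|<\rho_k$, and put
\begin{equation}\label{eq:cut}
C_{k+1}=\big\{z\in C_k:\ \dotp{\zeta_k}{q_k-z}\ge(\|\zeta_k\|-\rho_k)_+^2-\rho_kR\big\}.
\end{equation}
We use two choices of $q_k$. In the \emph{free} choice, $(q_k)$ is a fixed sequence that has every point of $D$ as a cluster point. In the \emph{local} choice, $q_k=a_k$.

\begin{lemma}\label{lem:anchor}
Let $f\in\cF_D$ and $C_\infty=\bigcap_kC_k$. With either choice, $a_k\to s(C_\infty)\in S_f\subset C_\infty$. With the free choice, $C_\infty=S_f$.
\end{lemma}

\begin{proof}
For $z\in S_f$, cocoercivity gives $\dotp{\nabla f(q_k)}{q_k-z}\ge\|\nabla f(q_k)\|^2$. So $z$ satisfies every cut, and $S_f\subset C_\infty$. Continuity from above gives $a_k\to s(C_\infty)$.

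Let $z\in C_\infty$ be a cluster point of $(q_k)$. Passing to the limit in \eqref{eq:cut} along a subsequence gives $0\ge\|\nabla f(z)\|^2$, so $z\in S_f$. With the free choice this applies to every $z\in C_\infty$. With the local choice it applies to $z=s(C_\infty)$.
\end{proof}

The anchors come with no rate of convergence. We obtain fast decay of the values by centering the Tikhonov term at them. Below, $F=f-\min f$, and we use the classical inequality $\|\nabla f\|^2\le2F$.

\subsection{The inertial dynamic}

\begin{proposition}\label{prop:ode}
Let $f\in\cF$, $\alpha>3$, $\delta>0$ and $t_0>0$. Let $a(\cdot)$ be piecewise continuous with $a(t)\to\bar x\in\argmin f$, for instance $a(t)=a_{\lfloor t\rfloor}$. Then every solution on $[t_0,+\infty[$ of
\[
\ddot x(t)+\frac{\alpha+2\delta}{t}\dot x(t)+\nabla f\Big(x(t)+\frac{t}{\alpha-1}\dot x(t)\Big)+\frac{2\delta(\alpha-1)}{t^2}\big(x(t)-a(t)\big)=0
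\]
satisfies $x(t)\to\bar x$, $F(x(t))=o(1/t^2)$ and $\|\nabla f(x(t))\|=o(1/t)$.
\end{proposition}

\begin{proof}
As in \cite{ABN,ACR}, put $v=x+\frac t{\alpha-1}\dot x$. The equation becomes
\[
\dot v=-\frac t{\alpha-1}\nabla f(v)-\frac{2\delta}t(v-a),\qquad \dot x=\frac{\alpha-1}t(v-x).
\]
Let $E=\frac{t^2}{(\alpha-1)^2}F(x)+\frac12\|v-\bar x\|^2$. We have $\dotp{\nabla f(x)}{v-x}\le F(v)-F(x)$ and $\dotp{\nabla f(v)}{v-\bar x}\ge F(v)$ by convexity. We also have $2\dotp{v-a}{v-\bar x}\ge\|v-\bar x\|^2-\|a-\bar x\|^2$. These inequalities give
\[
t\dot E+\nu E\le\delta\|a-\bar x\|^2,\qquad \nu=\min(\alpha-3,2\delta)>0 .
\]
Multiplying by $t^{\nu-1}$ and integrating shows that $E(t)\to0$. This gives the two rates and $v(t)\to\bar x$. Finally $\frac d{dt}(t^{\alpha-1}x)=(\alpha-1)t^{\alpha-2}v$, so $x(t)\to\bar x$.
\end{proof}

\subsection{The algorithm}

Put $\theta_k=\frac3{k+3}$, $\lambda_k=\frac{k+2}3$ and $x_0=v_0=a_0$. For $k\ge0$ define
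\begin{equation}\label{eq:algo}
\begin{aligned}
z_k&=\tfrac k{k+1}v_k+\tfrac1{k+1}a_k &&\text{(Tikhonov regularization)},\\
y_k&=(1-\theta_k)x_k+\theta_kz_k,\\
v_{k+1}&=z_k-\lambda_k\xi_k,\qquad\|\xi_k-\nabla f(y_k)\|<\rho_k\quad &&\text{(time scaling)},\\
x_{k+1}&=(1-\theta_k)x_k+\theta_kv_{k+1} &&\text{(averaging)}.
\end{aligned}
\end{equation}

\begin{proposition}\label{prop:algo}
Let $f\in\cF$ and $a_k\to\bar x\in\argmin f$. Then $x_k\to\bar x$ and $y_k\to\bar x$, and for $k\ge1$
\begin{equation}\label{eq:rate}
\frac{(k+1)(k+2)}9F(x_k)+\frac12\|v_k-\bar x\|^2\le\frac1k\Big(1+\sum_{j<k}\|a_j-\bar x\|^2\Big).
\end{equation}
\end{proposition}

\begin{proof}
Put $A_k=(k+1)(k+2)/9$, and let $E_k$ be the left side of \eqref{eq:rate}. Then
\[
A_{k+1}\theta_k=\lambda_k,\qquad A_{k+1}\theta_k^2\le1,\qquad A_{k+1}(1-\theta_k)=\tfrac k{k+1}A_k .
\]
We have
\[
x_{k+1}-y_k=\theta_k(v_{k+1}-z_k)=(1-\theta_k)(x_k-y_k)+\theta_k(\bar x-y_k)+\theta_k(v_{k+1}-\bar x).
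\]
So the descent lemma and convexity give
\[
F(x_{k+1})\le(1-\theta_k)F(x_k)+\theta_k\dotp{\nabla f(y_k)}{v_{k+1}-\bar x}+\tfrac12\theta_k^2\|v_{k+1}-z_k\|^2 .
\]
Multiply by $A_{k+1}$ and use the identity
\[
\lambda_k\dotp{\xi_k}{v_{k+1}-\bar x}=\tfrac12\|z_k-\bar x\|^2-\tfrac12\|v_{k+1}-\bar x\|^2-\tfrac12\|v_{k+1}-z_k\|^2 .
\]
Bounding $\|z_k-\bar x\|^2$ by convexity, we obtain
\[
E_{k+1}\le\frac k{k+1}E_k+\frac{\|a_k-\bar x\|^2}{2(k+1)}+\lambda_k\rho_k\|v_{k+1}-\bar x\| .
\]
Now $\lambda_k\rho_k\le\gamma_k:=2^{-k-2}$ and $\|v_{k+1}-\bar x\|\le\frac12+E_{k+1}$. Therefore
\[
(1-\gamma_k)(k+1)E_{k+1}\le kE_k+\tfrac12\|a_k-\bar x\|^2+\tfrac12(k+1)\gamma_k .
\]
Since $\prod_k(1-\gamma_k)\ge\frac12$ and $\sum_k(k+1)\gamma_k=1$, this yields \eqref{eq:rate}.

The right side of \eqref{eq:rate} tends to zero, so $v_k\to\bar x$. We also have
$\|x_{k+1}-\bar x\|\le(1-\theta_k)\|x_k-\bar x\|+\theta_k\|v_{k+1}-\bar x\|$ and $\sum\theta_k=+\infty$. Hence $x_k\to\bar x$, and then $z_k\to\bar x$ and $y_k\to\bar x$.
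\end{proof}

\subsection{The characterization}

\begin{theorem}\label{thm:main}
Let $D$ be a nonempty bounded closed convex set of diameter $R$, and let $\Sigma$ be a criterion on $\cK$. Methods are understood with the finite precision \eqref{eq:oracle}.
\begin{enumerate}
\item $\Sigma$ is attained by some method if and only if there is a rule $s$, continuous from above, such that $s(K)\in\Sigma(K)$ for every $K\in\cK$.
\item $\Sigma$ is attained by some local method if and only if there is a rule $s$, continuous from above, that satisfies \eqref{eq:hered}. In particular, a rule is attained by a local method if and only if it is continuous from above and consistent.
\item In these two cases, $\Sigma$ is attained by \eqref{eq:cut}--\eqref{eq:algo}, with the free and the local choice respectively. Each iteration uses two gradients. For every $f\in\cF_D$ we have $F(x_k)\le9(1+R^2)/k^2$, and
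\[
f(x_k)-\min f=o\Big(\frac1{k^2}\Big),\qquad\|\nabla f(x_k)\|=o\Big(\frac1k\Big)\qquad\text{as }k\to+\infty .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
The conditions are necessary by Proposition \ref{prop:nec}. Conversely, by Lemma \ref{lem:anchor} the anchors converge to $\bar x=s(C_\infty)$. With the free choice, $\bar x=s(S_f)\in\Sigma(S_f)$. With the local choice, $\bar x\in S_f\subset C_\infty$, so \eqref{eq:hered} gives $\bar x\in\Sigma(S_f)$.

Proposition \ref{prop:algo} gives $x_k\to\bar x$ and the rates, since $\|a_j-\bar x\|\le R$. Repeating each iterate twice gives a method with one query per step. With the local choice, both sequences of queries converge to $\bar x$, so this method is local.

If $\Sigma$ is itself a rule, \eqref{eq:hered} with $K'=K$ forces $s=\Sigma$. Then \eqref{eq:hered} is consistency.
\end{proof}

\begin{remark}
Locality is a real restriction. On a ball centered at $0$, the rule $K\mapsto P_K(2P_K0)$ is continuous from above and commutes with linear isometries. It is attainable but not consistent, so no local method attains it.
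\end{remark}

\begin{remark}\label{rem:exact}
Finite precision is needed for the necessity in Theorem \ref{thm:main}. Let $D$ be a disc in $\R^2$, and let $b\ne b'$ belong to $D$. Put $s(K)=P_Kb$ if $K$ has interior points, and $s(K)=P_Kb'$ otherwise. This rule is not continuous from above at $[b,b']$. Yet it can be attained with exact answers: use the free choice, and change the anchor from $P_{C_k}b'$ to $P_{C_k}b$ once three noncollinear zeros of $\nabla f$ have been found in $D$.
\end{remark}

\section{Particular cases}

\subsection{Case of a viscosity function}

\begin{theorem}\label{thm:visc}
Let $g:\cH\to\R$ be convex and continuous. Put $\mu=\min_Dg$ and $\Sigma_g(K)=\argmin_Kg$. Then $\Sigma_g$ is attainable if and only if both of the following conditions hold:
\begin{itemize}
\item[{\rm(V1)}] $D$ contains no nontrivial segment on which $g$ is constant and greater than $\mu$;
\item[{\rm(V2)}] if $x_n\in D$, $x_n\rightharpoonup x$ weakly and $g(x_n)\to g(x)>\mu$, then $x_n\to x$.
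\end{itemize}
In that case a local method converges to the point of least norm of $\Sigma_g(S_f)$, with the rates of Theorem \ref{thm:main}. For every $f\in\cF_D$, the point $x_\e$ of least norm of $\argmin_D(f+\e g)$ converges to the same limit as $\e\downarrow0$.
\end{theorem}

\begin{proof}
\emph{Necessity.} Let $s$ be given by Proposition \ref{prop:nec}, and let $z\in D$ satisfy $g(z)=\mu$.

Suppose that $g=\gamma>\mu$ on a nontrivial segment of $D$, and take $p\ne q$ in its relative interior. Put $d=z-p$. The directional derivative $g'(p;d)=-\kappa$ is finite and negative. Choose $\zeta\in\partial g(p)$ with $\dotp\zeta d=-\kappa$. Since $p$ is interior to the segment, $\dotp\zeta{q-p}=0$.

The triangles $T_\eta=\conv\{p,q,p+\eta d\}\subset D$ decrease to $[p,q]$ as $\eta\downarrow0$. Write $s(T_\eta)=(1-\lambda)(p+\eta d)+\lambda b$ with $b\in[p,q]$ and $\lambda\in[0,1]$. Then
\[
\gamma-(1-\lambda)\kappa\eta\le g(s(T_\eta))\le g(p+\eta d)=\gamma-\kappa\eta+o(\eta).
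\]
So $\lambda\to0$, and \eqref{eq:outer} gives $s([p,q])=p$. Exchanging $p$ and $q$ gives a contradiction. This proves (V1).

Now let $x_n\rightharpoonup x$ in $D$, with $g(x_n)\to\gamma=g(x)>\mu$. Take $\zeta\in\partial g(x)$, and put $M=\dotp\zeta{x-z}\ge\gamma-\mu$. Choose $t_n\in\,]0,1[$ tending to zero so slowly that $|g(x_n)-\gamma|+|\dotp\zeta{x_n-x}|=o(t_n)$. Put $u_n=(1-t_n)x_n+t_nz$, and write $s([x,u_n])=x+\lambda_n(u_n-x)$. The subgradient inequality and convexity give
\[
\gamma-\lambda_nMt_n+o(t_n)\le g(s([x,u_n]))\le g(u_n)\le\gamma-(\gamma-\mu)t_n+o(t_n).
\]
Hence $\liminf\lambda_n\ge(\gamma-\mu)/M>0$. On the other hand $[x,u_n]\rightsquigarrow\{x\}$, so $\lambda_n(u_n-x)\to0$ by \eqref{eq:outer}. Thus $u_n\to x$, and $x_n\to x$. This proves (V2).

\emph{Sufficiency.} Let $s(K)$ be the point of least norm of $\Sigma_g(K)$. This rule is consistent. Let $K_n\downarrow K$ and $\gamma=\min_Kg$. We have $g(s(K_n))\le\gamma$. By weak lower semicontinuity, all weak cluster points of $s(K_n)$ belong to $\Sigma_g(K)$, and $g(s(K_n))\to\gamma$.

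If $\gamma>\mu$, then $\Sigma_g(K)$ is a singleton by (V1), and (V2) gives $s(K_n)\to s(K)$. If $\gamma=\mu$, then $\Sigma_g(K)\subset\Sigma_g(K_n)$, so $\|s(K_n)\|\le\|s(K)\|$. The only weak cluster point is then $s(K)$, and the convergence is strong. So Theorem \ref{thm:main} applies to $s$.

Finally let $\gamma=\min_{S_f}g$. Comparing $x_\e$ with $s(S_f)$ gives $g(x_\e)\le\gamma$ and $f(x_\e)-\min f\le\e(\gamma-\mu)$. If $\gamma>\mu$, the preceding argument gives $x_\e\to s(S_f)$. If $\gamma=\mu$, then $\argmin_D(f+\e g)=\Sigma_g(S_f)$ for every $\e>0$.
\end{proof}

Suppose that $g$ is an equivalent norm and that $0$ is interior to $D$. By homogeneity, (V1) is then strict convexity of the norm, and (V2) is the Kadec--Klee property.

\begin{remark}\label{rem:noD}
The set $D$ can be dispensed with when $g$ has bounded sublevel sets and satisfies (V1) and (V2) on each $D_j=\{g\le g(0)+j\}$, $j\ge1$. Build the anchors on $D_j$ with the local choice, and restart on $D_{j+1}$ whenever $C_k$ becomes empty. If no $C_k$ is empty, then $C_\infty\ne\emptyset$ by weak compactness, and the proof of Lemma \ref{lem:anchor} produces a minimizer of $f$ in $D_j$. So the restarts stop at the first $D_j$ that meets $\argmin f$, and Proposition \ref{prop:algo} applies for every $f\in\cF$. For $g=\|\cdot\|$ this gives an accelerated method that satisfies (M).
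\end{remark}

\subsection{Case of the analytic center}

Let $D=\{x\in\R^n:\ h_i(x)\ge0,\ 1\le i\le N\}$ be a polytope with nonempty interior, with one affine function $h_i$ for each facet. For $K\in\cK$, let $I(K)$ be the set of indices $i$ such that $h_i$ is not identically zero on $K$. The \emph{analytic center} of $K$ is the unique maximizer of $\sum_{i\in I(K)}\ln h_i$ on $K$. It belongs to the set of points of maximal support,
\[
\Sigma_+(K)=\{x\in K:\ h_i(x)>0\text{ for all }i\in I(K)\}.
\]
For $f\in\cF_D$, the set $S_f$ is the solution set of $\min_Df$.

\begin{theorem}\label{thm:center}
If $n\ge2$, no method attains the analytic center on $\cF_D$, and neither does any sequence of continuous maps as in Proposition \ref{prop:nec}$(iii)$. For every $n$, the criterion $\Sigma_+$ is attained by a local method with the rates of Theorem \ref{thm:main}.
\end{theorem}

\begin{proof}
Take an open ball $B$, centered in the relative interior of the facet $\{h_1=0\}$, on which $\sum_{i\ge2}\ln h_i$ is finite and $M$-Lipschitz. Let $T\subset B$ be a triangle of diameter less than $1/M$, with one side in $\{h_1=0\}$ and opposite vertex $v$ in $\{h_1>0\}$. We claim that
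\begin{equation}\label{eq:apex}
\text{the analytic center of $T$ is $v$.}
\end{equation}
Indeed, let $b$ lie on the side opposite to $v$, and let $0<\lambda<1$. Moving from $v$ to $(1-\lambda)v+\lambda b$ changes $\sum_i\ln h_i$ by at most $\ln(1-\lambda)+\lambda M\|b-v\|$, which is negative.

Choose $p\ne q$ in $B\cap\{h_1=0\}$ with $\|p-q\|<1/(2M)$, and $d$ with $h_1(p+d)>0$. For $c=p$ and for $c=q$, the triangles $\conv\{p,q,c+\eta d\}$ decrease to $[p,q]$ as $\eta\downarrow0$. By \eqref{eq:apex} their analytic centers tend to $c$. So the rule is not continuous from above, and Proposition \ref{prop:nec} gives the first claim.

For the second claim, let $(q_j)_{j\ge1}$ be dense in $D$, and put $s(K)=\sum_j2^{-j}P_Kq_j\in K$. If $K_l\downarrow K$, then $P_{K_l}q_j\to P_Kq_j$ for each $j$. By dominated convergence, $s$ is continuous from above. The points $P_Kq_j$ are dense in $K$, so $s(K)\in\Sigma_+(K)$. Since $K'\subset K$ implies $I(K')\subset I(K)$, condition \eqref{eq:hered} holds. Theorem \ref{thm:main} applies.
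\end{proof}

\subsection{Exact answers and randomization}

In a \emph{randomized exact method}, $x_k$ and $y_k$ are measurable functions of a random seed and of the exact pairs $(f(y_i),\nabla f(y_i))$, $i<k$. Such a method can recognize a minimizer when it queries one, as in Remark \ref{rem:exact}. A third dimension allows us to hide the solution set from its queries.

\begin{theorem}\label{thm:exact}
Let $\dim\cH\ge3$. Let $\Sigma$ be either the analytic center on a polytope $D$ as above, or the criterion $\Sigma_g$ for an equivalent norm $g$ that is not strictly convex, with $0$ interior to $D$. For every randomized exact method there is $f\in\cF_D$ such that
\[
\Prob\big(x_k\text{ converges to a point of }\Sigma(S_f)\big)<\tfrac34 .
\]
\end{theorem}

We need test functions whose exact values are determined by finitely many letters. For a text $\tau=(\ell_j)$, put
\[
\psi_\tau=\sup_{j\ge1}2^{-j}(\ell_j)_+,\qquad \hat f_\tau=\env\psi_\tau .
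\]
If $\tau$ is complete for $K$, then $\argmin\hat f_\tau=K$.

\begin{lemma}\label{lem:freeze}
Let $\tau$ be complete for $K$. Suppose that, almost surely, none of the queries $y_0,\dots,y_{k-1}$ of the run on $\hat f_\tau$ lies in $K$. Let $\e>0$. Then for every sufficiently long prefix $w$ of $\tau$ there is an event of probability greater than $1-\e$ on which $(x_i,y_i)_{i\le k}$ is the same for all $\hat f_{\tau'}$ such that $\tau'$ begins with $w$.
\end{lemma}

\begin{proof}
Let $z\in K$ and $J\ge1$. The first $J$ letters are negative near $z$, so $0\le\psi_\tau\le2^{-J}\|\cdot-z\|$ near $z$. Since $J$ is arbitrary, $\partial\psi_\tau(z)=\{0\}$.

Consequently, for $y\notin K$ the point $z=\prox_{\psi_\tau}y$ is outside $K$, and $\psi_\tau(z)>0$. Let $J(y)$ be the least $J\ge1$ such that $2^{-J}(1+\|z\|)<\psi_\tau(z)$. This is a Borel function of $y$. If $\tau'$ shares its first $J(y)$ letters with $\tau$, then near $z$ both $\psi_\tau$ and $\psi_{\tau'}$ equal the maximum of their first $J(y)$ terms. Hence $\prox_{\psi_{\tau'}}y=z$, and the answer at $y$ is unchanged.

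By induction on the steps, the event $\{y_i\notin K\text{ and }J(y_i)\le|w|\text{ for all }i<k\}$ has the required property. Its probability tends to $1$ as $|w|\to+\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
\emph{Step 1. A family of triangles.} We find $p,q,d,e$, with $q-p,d,e$ linearly independent, and $\eta_0>0$ with the following property. Put $r=\|p-q\|/3$. For $c\in\{p,q\}$ and $t,\eta\in\,]0,\eta_0[$,
\begin{equation}\label{eq:tilt}
T_c(t,\eta):=te+\conv\{p,q,c+\eta d\}\subset D,\qquad \Sigma(T_c(t,\eta))\subset\{x:\|x-c\|<r\}.
\end{equation}
For the analytic center, take $p,q,d$ from the proof of Theorem \ref{thm:center}, and take $e$ parallel to the facet and independent of $q-p$. Then \eqref{eq:apex} gives \eqref{eq:tilt}.

For the norm, there is a nontrivial segment in the interior of $D$ on which $g=\gamma>0$. Take $p\ne q$ in its relative interior; these vectors are linearly independent. Take $u$ outside their span with $g(u)=\gamma/2$, and put $d=u-p$ and $e=p$. Every $\zeta\in\partial g(c)$ satisfies $\dotp\zeta\cdot\le g$ and $\dotp\zeta p=\dotp\zeta q=\gamma$. Hence $\kappa=-g'(c;d)\ge\gamma/2$. Choose $\zeta$ with $\dotp\zeta d=-\kappa$. Let $x=te+(1-\lambda)(c+\eta d)+\lambda b$, with $b\in[p,q]$, minimize $g$ on the triangle. Then
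\[
(1+t)\gamma-(1-\lambda)\kappa\eta=\dotp\zeta x\le g(x)\le t\gamma+g(c+\eta d)=(1+t)\gamma-\kappa\eta+o(\eta).
\]
So $\lambda\to0$ as $\eta\to0$, uniformly in $t$. This gives \eqref{eq:tilt} for small $\eta_0$.

\emph{Step 2. Oscillation.} Suppose that a method succeeds with probability at least $\frac34$ on every $f\in\cF_D$. Put $c_m=p$ for odd $m$ and $c_m=q$ for even $m$. We construct words $w_m$, numbers $t_m\in\,]0,\eta_0[$ and increasing indices $k_m$, such that the letters of $w_m$ are negative on $t_me+[p,q]$. We start with the empty word, any $t_0\in\,]0,\eta_0[$, and $k_0=0$.

Given $w_{m-1}$, choose $\eta$ so small that its letters are negative on $T_{c_m}(t_{m-1},\eta)$. The triangles $T_{c_m}(t,\eta)$ are pairwise disjoint as $t$ varies. Lemma \ref{lem:hide} in the Appendix gives $t_m$ and a text $\tau$ that begins with $w_{m-1}$ and is complete for $T_{c_m}(t_m,\eta)$, such that almost surely no query on $\hat f_\tau$ lies in this triangle. By \eqref{eq:tilt} there is $k_m>k_{m-1}$ such that, on $\hat f_\tau$,
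\begin{equation}\label{eq:prob}
\Prob(\|x_{k_m}-c_m\|<r)>0.7 .
\end{equation}
By Lemma \ref{lem:freeze}, $\tau$ has a prefix $w_m$, longer than $w_{m-1}$, such that \eqref{eq:prob} holds for every text that begins with $w_m$.

Let $\tau_\infty$ be the text whose prefixes are the $w_m$, and let $\bar t$ be a cluster point of $(t_m)$. Then $\psi_{\tau_\infty}$ vanishes on $\bar te+[p,q]\subset D$, so $\hat f_{\tau_\infty}\in\cF_D$. For this objective, \eqref{eq:prob} holds for every $m$. Each event $\{\|x_{k_m}-x_{k_{m+1}}\|\ge r\}$ therefore has probability at least $0.4$. With probability at least $0.4$ infinitely many of them occur, and the iterates diverge. This contradicts our assumption.
\end{proof}

\section{Nonsmooth case}

A \emph{proximal method} chooses at each step $x_k$, $y_k$, a parameter $\lambda_k>0$ and a tolerance $\rho_k>0$, as functions of the previous answers. It receives a point at distance less than $\rho_k$ from $\prox_{\lambda_kf}(y_k)$.

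\begin{theorem}\label{thm:prox}
A criterion $\Sigma$ on $\cK$ is attained by a proximal method, on all proper lower semicontinuous convex functions $f$ with $S_f\ne\emptyset$, if and only if it contains a rule that is continuous from above. In that case it is attained with $f(\prox_fx_k)-\min f=o(1/k^2)$.
\end{theorem}

\begin{proof}
Truncating $f_\tau$ after $J$ terms changes its gradient by at most $2^{-J}$. By monotonicity, it changes $\prox_{\lambda f_\tau}$ by at most $\lambda2^{-J}$. So the proof of Proposition \ref{prop:nec}$(i)$ applies.

Conversely, apply \eqref{eq:cut}--\eqref{eq:algo} to $\env f\in\cF_D$. This algorithm uses only the gradient $I-\prox_f$. The rate follows from $f(\prox_fx)\le\env f(x)$.
\end{proof}

\section{Conclusion, perspective}

In dimension at least two, convergence to the minimum norm solution is forced on every dynamic \eqref{eq:dyn} whose limit, for all $f\in\cF$, forgets the initial state and respects the symmetries of the space. For other selections in a bounded region, continuity along decreasing sets is the exact condition under finite precision. Whenever it holds, the three ingredients of \cite{ACR} give accelerated rates. Three questions remain open.

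a) Which criteria are attainable with exact answers? Remark \ref{rem:exact} shows that there are more of them, and Theorem \ref{thm:exact} excludes the main examples only from dimension three on.

b) Without a bounded region, inexact gradients no longer give convex outer approximations of the solution set. What replaces Theorem \ref{thm:main} beyond the case treated in Remark \ref{rem:noD}?

c) Our algorithm stores all its cuts. Which consistent rules can be attained while storing a bounded number of vectors, as \eqref{eq:ACR} does?

\section{Appendix}

\begin{lemma}\label{lem:hide}
Fix a randomized exact method. Let $T$ be compact and convex, and suppose that the sets $T(t)=te+T$, $0<t<\eta_0$, are pairwise disjoint members of $\cK$. Let $w_0$ be a word over $\Lambda_{T(t)}$ for some such $t$. Then there are $t'\in\,]0,\eta_0[$ and a text $\tau$, beginning with $w_0$ and complete for $T(t')$, such that almost surely no query of the run on $\hat f_\tau$ lies in $T(t')$.
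\end{lemma}

\begin{proof}
Let $W\subset\,]0,\eta_0[\,\times\Lambda^\N$ be the set of pairs $(t,\tau)$ such that $\tau$ is complete for $T(t)$. For each letter $\ell$, the conditions ``$\ell\in\Lambda_{T(t)}$'' and ``$\ell$ occurs in $\tau$'' define open sets, and $W$ is the set where they are equivalent for all $\ell$. So $W$ is a $G_\delta$ subset of a completely metrizable space, and hence a Baire space.

For an open interval $I$ and a word $w$, let $W[I,w]$ be the set of pairs in $W$ such that $t\in I$ and $\tau$ begins with $w$. These sets form a base of $W$. Such a set is nonempty as soon as $w$ is a word over $\Lambda_{T(t)}$ for some $t\in I$.

Let $\pi_k(t,\tau)$ be the probability that one of $y_0,\dots,y_{k-1}$ lies in $T(t)$ in the run on $\hat f_\tau$. We prove by induction that $\{\pi_k=0\}$ is residual in $W$. This is clear for $k=0$. Assume it for $k$. Let $O\subset W$ be open and nonempty, and let $\e>0$.

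Take $(t,\tau)\in O$ with $\pi_k(t,\tau)=0$, and let $y_0,\dots,y_k$ be the queries on $\hat f_\tau$. Take a long prefix $w$ as in Lemma \ref{lem:freeze}, and an open interval $I\ni t$, such that $W[I,w]\subset O$ and $w$ is a word over $\Lambda_{T(t')}$ for all $t'\in I$. Consider the function
\[
t'\longmapsto\sum_{i\le k}\Prob\big(y_i\in T(t')\big).
\]
It vanishes outside a countable set, because the sets $T(t')$ are disjoint. It is upper semicontinuous, by Fatou's lemma and the closedness of $T$. So it is less than $\e$ on some open interval $I'\subset I$. By the choice of $w$, we have $\pi_{k+1}<2\e$ on the nonempty open set $W[I',w]\subset O$.

Thus $\{\pi_{k+1}<2\e\}$ contains a dense open set for every $\e>0$, and $\{\pi_{k+1}=0\}$ is residual. The intersection of the sets $\{\pi_k=0\}$ is therefore dense in $W$. It meets the nonempty open set of pairs whose text begins with $w_0$.
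\end{proof}

\end{document}
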